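# Deciding Independence in Guarded Open Universe Probabilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2021 K. Rückschloß and F. Weitkämper [1] asked whether a conditional independence statement holds in every realization of an open universe probabilistic logic program. They proposed lifted d-separation as a sufficient criterion. We decide the question itself, over all finite domains, for acyclic programs with rational probabilities when the clauses, constraints and query contexts are guarded. The problem is 2EXPTIME-complete. If the clauses have arbitrary existential conditions instead, the procedure yields a sound criterion that certifies strictly more statements than d-separation. Some restriction on the constraints is necessary: with arbitrary universal constraints, both independence and d-separation across all domains are undecidable, contrary to a claim in [1]. Our main tool is an isomorphism theorem for partition functions with signed weights on simplicial complexes.

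## 1. Introduction

This paper gives a decision procedure for the independence statements that a guarded probabilistic logic program (PLP) satisfies on all finite databases. The usual tool for such statements is graphical. In a directed acyclic graph, a path is *d-connecting* given a set $\mathbf Z$ of nodes if none of its inner non-colliders lies in $\mathbf Z$ and each of its colliders lies in $\mathbf Z$ or has a descendant there. Two sets are *d-separated* by $\mathbf Z$ if no such path joins them, where a single node counts as a path.

**Theorem 1** (Verma and Pearl [2]). *Sets of variables that are d-separated by $\mathbf Z$ in the graph of a Bayesian network are independent given $\mathbf Z$.*

Rückschloß and Weitkämper [1] lift this criterion to acyclic PLPs with existential conditions and universal constraints. Their Theorems 2 and 3 state that d-separation in all ground graphs is captured by one infinite graph and is decidable. This would give a sufficient test for independence in all realizations.

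Their later paper [3] computes d-separation on one given database. It proves completeness for positive programs with singly connected ground graphs and non-degenerate probabilities. M. Maier, K. Marazopoulou and D. Jensen [4] study d-separation across all instances of a relational model, and S. Lee and V. Honavar [5] show that the lifted graph used there is incomplete. C. Meek [6] shows that d-separation is complete for almost all parameters of a discrete Bayesian network, but the ground networks of a program have structured tables and shared parameters. We know of no earlier procedure that decides independence itself across all domains for a class of programs with negation and unbounded, multiply connected ground graphs.

We use guards in the sense of H. Andréka, J. van Benthem and I. Németi [7]. A clause is guarded, roughly, if one database atom in its condition contains all of its variables. For acyclic programs and finite domains we prove the following.

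1. If clauses, constraints and contexts are guarded and the probabilities are rational, independence in all realizations is 2EXPTIME-complete (Theorem 3). Negation, deterministic clauses and predicates of any arity are allowed.
2. If only the constraints and the contexts of the observations are guarded, and the other formulas are guarded or existential, we obtain a decidable sound criterion that strictly extends d-separation (Theorem 3). This covers the running example of [1].
3. In both cases one can compute the set of all parameter values for which the answer is positive (Corollary 1).
4. With arbitrary universal constraints, no decidable criterion lies between d-separation and independence (Theorem 4). Thus the decidability result of [1] does not hold in its stated generality.

The proof turns independence into an identity between partition functions. L. Lovász [9] showed that a twin-free weighted graph with positive vertex weights is determined by its partition function. J.-Y. Cai and A. Govorov [10] removed the positivity assumption, and B. Young [11] treated constraints of higher arity. In these results only vertices carry states. Random predicates of higher arity require states on faces of every dimension, and Theorem 2 provides this extension.

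## 2. Statement of the Problem

Following [1], we describe sets of random variables by *context variables* $\{A:C\}$, where $A$ is a random atom and $C$ is a condition on its arguments. In a domain $\Delta$, a finite set $\mathbf X$ of context variables denotes a set $\mathbf X^\Delta$ of ground atoms.

**Problem 1** ([1]). *Given an acyclic program $\mathbf P$ and finite sets $\mathbf X,\mathbf Y,\mathbf Z$ of context variables, decide whether $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ are independent given $\mathbf Z^\Delta$ for every domain $\Delta$ of $\mathbf P$.*

**Example 1.** Suppose a database records by $in(T,R)$ which tanks stand in which rooms. Consider the clauses

$$filled(T):\alpha_1\leftarrow\qquad sealed(T):\alpha_2\leftarrow\qquad pressure(T):\alpha_3\leftarrow$$

$$pressure(T):\alpha_4\leftarrow filled(T),\,sealed(T)$$

$$\big(fumes(R):\alpha_5\leftarrow pressure(T),\,\neg sealed(T)\big)\Leftarrow in(T,R).$$

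Let $\mathbf X$, $\mathbf Y$ and $\mathbf Z$ denote all atoms with the predicates $filled$, $fumes$ and $sealed$, respectively. The path $filled(t)\to pressure(t)\to fumes(r)$ is d-connecting whenever $in(t,r)$ holds. However, a sealed tank contributes no fumes, and the pressure in an unsealed tank does not depend on its being filled. Hence the answer to Problem 1 is positive for all parameter values. This is a context-specific independence in the sense of [12], and d-separation misses it.

## 3. A Guarded Formalism

### 3.1. Syntax

We use the language of [1]. A finite relational vocabulary consists of constants, *domain predicates* and *random predicates*. Domain formulas are first-order formulas, possibly with equality, over the constants and domain predicates. A *random clause* has the form

$$(R:\alpha\leftarrow R_1,\dots,R_m)\Leftarrow C.$$

Its *effect* $R$ is a random atom, its *causes* $R_i$ are random literals, its *condition* $C$ is a domain formula, and $\alpha\in[0,1]$. A *program* consists of finitely many random clauses and finitely many domain sentences, its *constraints*. In a context variable $\{A:C\}$, the *context* $C$ is a domain formula whose free variables occur in $A$.

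**Definition 1** (Guards). A *guard* for a set of variables is a domain atom, an equation or $True$ in which all these variables occur. The *guarded formulas* are the Boolean combinations of domain atoms, equations, $True$ and formulas $\exists\bar y\,(G\wedge\psi)$, where $\psi$ is guarded and $G$ is a guard for $\bar y$ and the free variables of $\psi$.

A clause is *guarded* if its condition is $G\wedge\psi$, where $\psi$ is guarded and $G$ is a guard for all free variables of the clause. We omit conjuncts $True$ and $x=x$. A formula is *existential* if it is $\exists\bar y\,\psi$ with $\psi$ quantifier-free.

**Definition 2** (Queries). An instance $(\mathbf P,\mathbf X,\mathbf Y,\mathbf Z)$ of Problem 1 is called a *query*. It is *admissible* if

i) the constraints and the contexts in $\mathbf Z$ are guarded formulas, and

ii) every condition and every context in $\mathbf X$ or $\mathbf Y$ is a guarded or an existential formula.

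It is *guarded* if, in addition, every clause is guarded. Its *width* is the maximum of the arities of its predicates and the numbers of variables, free or bound, in its individual clauses and context variables.

**Remark 1.** The sorts of [1] can be represented by unary domain predicates. Guarded constraints express that the sorts partition the universe and that constants and relations are well sorted. We therefore work with one sort.

**Example 2.** The query of Example 1 is guarded. The storage program of [1, Example 6], with the queries of [1, Examples 14 and 16], is admissible. Its conditions are existential, while its contexts and its constraint $\neg\exists R\,(belongs(R,s_1)\wedge belongs(R,s_2))$ are guarded.

### 3.2. Semantics

A *domain* of $\mathbf P$ is a finite non-empty structure $\Delta$ for the constants and domain predicates that satisfies the constraints and interprets distinct constants by distinct elements. A *ground instance* of a clause is an interpretation of its free variables that satisfies its condition.

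Each ground instance is active with the probability of its clause, independently of all others. A ground random atom is true exactly if it is the effect of an active instance whose causes all hold. In particular, an atom that is the effect of no instance is false.

The *ground graph* has an arrow from the atom of each cause of a ground instance to its effect. As in [1], we assume throughout that $\mathbf P$ is *acyclic*, meaning that all its ground graphs are. This is a promise on the input. Each domain then yields a Bayesian network on its ground graph.

Finally, $\mathbf X^\Delta$ consists of the atoms $A^\iota$ such that $\{A:C\}\in\mathbf X$ and the interpretation $\iota$ satisfies $C$. We call a query *independent* if Problem 1 has a positive answer.

## 4. Deciding Probabilistic Independence in Programs

### 4.1. Stable Independence of Context Variables

We first define the property that our procedure decides.

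**Definition 3** (Stable Query). A *pruning* over a domain $\Delta$ is obtained by deleting any set of ground instances of clauses that are not guarded. A query is *stable* if $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ are independent given $\mathbf Z^\Delta$ in every pruning over every domain $\Delta$.

**Lemma 1.** *If d-separation holds in every ground graph, the query is stable. Every stable query is independent. A guarded query is stable if and only if it is independent.*

*Proof.* A pruning is still a Bayesian network on the original ground graph, so Theorem 1 gives the first claim. Deleting nothing is a pruning, and for a guarded query it is the only one. □

**Lemma 2.** *From an admissible query one can compute in polynomial time a query with only guarded clauses and formulas that is independent if and only if the given query is stable. Its arities are bounded by the width of the given query.*

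*Proof.* Replace each unguarded condition or context $\exists\bar y\,\psi(\bar x,\bar y)$ by $\exists\bar y\,(g(\bar x,\bar y)\wedge\psi)$, using a new domain predicate $g$ each time. To the condition of each originally unguarded clause, add a new domain atom containing exactly the free variables of that clause.

A domain of the new program is an expansion of a domain $\Delta$ of the old one. It determines a pruning over $\Delta$, subsets of $\mathbf X^\Delta$ and $\mathbf Y^\Delta$, and the unchanged set $\mathbf Z^\Delta$. Independence passes to subsets of the first two sets, so stability implies that the new query is independent. Conversely, interpret every $g$ as the full relation. The remaining new predicates can then select any pruning, with $\mathbf X^\Delta$ and $\mathbf Y^\Delta$ unchanged. □

### 4.2. Spin Systems

Write $[m]=\{1,\dots,m\}$. A *semi-simplicial set* is here a finite set $K$ whose elements $k$ have a *size* $|k|\ge1$ and a *restriction* $k|I\in K$ of size $|I|$ for each non-empty $I\subseteq[|k|]$. We require that $k|[|k|]=k$ and that restrictions compose, positions being renumbered increasingly.

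**Definition 4** (Complex). A *complex over $K$* is a finite family $D$ of non-empty finite sets, its *faces*, closed under non-empty subsets. Each face $s$ carries a linear order and a *kind* in $K$ of size $|s|$. Its subsets carry the induced order and the corresponding restriction of its kind. The orders need not come from one order on all vertices. A *simplex* is a complex consisting of one face and its non-empty subsets.

**Definition 5** (Spin System). A *spin system over $K$* is a semi-simplicial set $H$ of *states*, with a map $\mathrm{kind}:H\to K$ that preserves sizes and restrictions, and with *weights* $w:H\to\mathbb R$. Its *height* is the largest size of a state, or $0$ if there is none.

A *configuration* $\sigma$ on a complex assigns to each face a state of its kind, compatibly with restrictions. Put $w(\sigma)=\prod_s w(\sigma(s))$. For a configuration $\sigma$ on a subcomplex $U\subseteq D$, put

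$$\Phi_H(D\mid\sigma)=\sum_{\tau\supseteq\sigma}\ \prod_{s\in D\setminus U}w(\tau(s)),$$

where $\tau$ ranges over configurations on $D$. The case $U=\emptyset$ gives the *partition function* $\Phi_H(D)$. Two systems over $K$ are *equivalent* if their partition functions agree on all complexes.

We often omit the index $H$. Pairs of states of the same kind, with multiplied weights, form a system $H\times H'$ whose partition function is $\Phi_H\Phi_{H'}$.

The next lemma represents disjunctions by signed weights, a device known from [17, 18].

**Lemma 3.** *From a query of length $n$ with only guarded clauses and formulas, one can compute finitely many expressions $F=\sum_jc_j\Phi_{H_j}$, each over its own $K$, such that the query is independent if and only if every $F$ vanishes on all complexes.*

*The heights are at most $n$. Coefficients and weights are integer polynomials in the clause probabilities, and nothing else depends on these probabilities. For rational probabilities the computation takes time $2^{2^{\mathrm{poly}(n)}}$, or $2^{\mathrm{poly}(n)}$ if the arities are bounded.*

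*Proof.* Add the constraint $\exists x\,(x=x)$, so that the empty structure needs no separate treatment.

*Rules.* For each quantified subformula $\theta(\bar x)=\exists\bar y\,(G\wedge\psi)$ introduce an auxiliary random predicate $h_\theta$. Let $\varphi^*$ arise from $\varphi$ by replacing its maximal quantified subformulas by the corresponding auxiliary atoms. We form two types of *rules*:

- Each such $\theta$ gives a rule with head $h_\theta(\bar x)$, body $\psi^*$, guard $G$ and probability $1$.
- Each clause $(R:\alpha\leftarrow R_1,\dots,R_m)\Leftarrow G\wedge\psi$ gives a rule with head $R$, body $R_1\wedge\dots\wedge R_m\wedge\psi^*$, guard $G$ and probability $\alpha$.

An instance of a rule is an interpretation of the variables of its guard that satisfies the guard. The *support* of an instance or a ground atom is the set of its elements that are not named by constants.

*Complexes.* Let $d\ge1$ bound the arities of the domain predicates. An *annotated structure* on a set $s$ interprets the domain predicates on $s$ together with the constants. It also carries three truth assignments $v_{\mathbf X},v_{\mathbf Y},v_{\mathbf Z}$ to the ground random atoms over this universe. Fix an annotated structure $o$ on $\emptyset$. Let $K_o$ consist of its extensions to annotated structures on $[m]$, for $1\le m\le d$.

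A complex $D$ over $K_o$ defines a structure $\Delta$ on its vertices and the constants. Facts with support in $D\cup\{\emptyset\}$ are read from the kinds and from $o$, and all other facts are false. The complex also defines three truth assignments on the set $\mathrm{At}(D)$ of random atoms with support in $D\cup\{\emptyset\}$.

Because of the guards, every rule instance has support in $D\cup\{\emptyset\}$ and mentions only random atoms in $\mathrm{At}(D)$. All other random atoms are always false and can be ignored. Conversely, every finite structure arises in this way for some $o$, with any three truth assignments. Take as faces the singletons of unnamed elements and the non-empty subsets of supports of true facts, ordered by any linear order on the universe.

For a set $\mathcal S$ of the symbols $\mathbf X,\mathbf Y,\mathbf Z$, let $p_{\mathcal S}(D)=0$ if $\Delta$ violates a constraint. Otherwise let it be the probability that, for each $\mathbf N\in\mathcal S$, the atoms of $\mathbf N^\Delta\cap\mathrm{At}(D)$ take the values $v_{\mathbf N}$. The query is independent exactly if, for every $o$, the function

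$$F_o=p_{\mathbf{XYZ}}\,p_{\mathbf Z}-p_{\mathbf{XZ}}\,p_{\mathbf{YZ}}$$

vanishes on all complexes over $K_o$. Since products of partition functions are partition functions, it remains to write each $p_{\mathcal S}$ as a linear combination of them.

*Weights.* Let $\omega$ be a truth assignment on $\mathrm{At}(D)$. For an atom $a$, let $q_a$ be the product of $1-\alpha$ over all rule instances with head $a$ and true body, where $\alpha$ is the probability of the rule. Give $a$ the factor $q_a$ if it is false and $1-q_a$ if it is true.

By induction on formulas, the factors of the auxiliary atoms multiply to $1$ if every $h_\theta(\bar a)$ in $\mathrm{At}(D)$ has the truth value of $\theta(\bar a)$, and to $0$ otherwise. In the first case, if $\Delta$ is a domain, the remaining factors are the conditional probabilities of its Bayesian network.

Now expand every factor $1-q_a$. To do so, mark each atom by $0$, $1$ or $\star$, where $0$ means false and the other marks mean true. Then $p_{\mathcal S}(D)$ is the sum, over all markings, of the product of the following factors:

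- $-1$ for each atom marked $\star$;
- $1-\alpha$ for each rule instance whose body is true and whose head is marked $0$ or $\star$;
- $0$ for each atom that belongs to some $\mathbf N\in\mathcal S$ according to the contexts $C^*$ and whose truth value differs from $v_{\mathbf N}$;
- $0$ for each constraint $\varphi$ such that $\varphi^*$ is false.

Give each factor the support of its atom or instance, and give constraints empty support. A factor with support $s$ depends only on the annotated structure on $s$ and the marks of atoms with support contained in $s$.

Fix a marking $\mu$ of the atoms with empty support, and let $c_\mu$ be the product of the factors with empty support. Let a state of size $m$ in $H_\mu$ be a kind of size $m$ together with a marking of its random atoms that extends $\mu$. Its weight is the product of the factors with support exactly $[m]$. Then $p_{\mathcal S}=\sum_\mu c_\mu\Phi_{H_\mu}$.

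Over $d$ elements and the constants there are $2^{\mathrm{poly}(n)}$ atoms and rule instances, and only $\mathrm{poly}(n)$ if the arities are bounded. The numbers of kinds, markings and states are exponential in these quantities, which gives the time bounds. □

A *character* of a monoid is a homomorphism into $(\mathbb R,\cdot,1)$. We repeatedly use Dedekind's lemma: distinct characters are linearly independent. Partition functions are characters for disjoint union. Hence $\sum_jc_j\Phi_{H_j}$ vanishes exactly if the coefficients sum to zero within each class of equivalent systems. Our task is therefore to decide equivalence.

### 4.3. Links and Twins

Two states are *parallel* if they have the same kind and the same proper restrictions.

**Definition 6** (Link). The *link* $H_\xi$ of a state $\xi$ is the following spin system. Its states are the pairs $(\eta,I)$ with $\eta\in H$, $I\subsetneq[|\eta|]$ and $\eta|I=\xi$. Such a pair has size $|\eta|-|I|$, weight $w(\eta)$ and kind

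$$\big(\mathrm{kind}(\eta),\ I,\ (\eta|J)_{J\not\supseteq I}\big).$$

Restrictions delete positions outside $I$.

The set $K_\xi$ of available kinds consists of all triples $(k,I,\rho)$ with $k\in K$, $I\subsetneq[|k|]$ and $k|I=\mathrm{kind}(\xi)$. Here $\rho$ is a configuration on the faces $J\not\supseteq I$ of the simplex of kind $k$ that agrees with $\xi$ on the proper subsets of $I$. Parallel states have the same $K_\xi$.

For a face $t$ of $D$, let $D-t$ be the subcomplex of faces not containing $t$, and put

$$\mathrm{lk}_D(t)=\{l\ne\emptyset:\ l\cap t=\emptyset,\ l\cup t\in D\}.$$

Suppose $\rho$ is a configuration on $D-t$ and the state $\xi$ is compatible with it at $t$. Then $\rho$ makes $\mathrm{lk}_D(t)$ a complex over $K_\xi$. The extensions of $\rho\cup\xi$ to $D$ correspond, with the same weights face by face, to the $H_\xi$-configurations on this complex. In particular,

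$$\Phi_H(D\mid\rho\cup\xi)=\Phi_{H_\xi}(\mathrm{lk}_D(t)).\tag{1}$$

Every complex $L$ over $K_\xi$ arises in this way. Take for $D$ the *join* $t*L$, which consists of the non-empty subsets of the sets $t\cup l$ with $l\in L\cup\{\emptyset\}$. Its orders, its kinds and $\rho$ are read from $\xi$ and the kinds of $L$.

**Definition 7** (Twins and Reduced Systems). Distinct parallel states are *twins* if their links are equivalent. A system is *reduced* if it has no twins and no weight is zero.

**Lemma 4.**

*i) Deleting a state of weight zero, together with all states restricting to it, preserves the partition function.*

*ii) If $\xi,\xi'$ are twins, replacing their weights by $w(\xi)+w(\xi')$ and $0$ preserves the partition function.*

*iii) Every link of a reduced system is reduced and has smaller height.*

*Proof.* Claim i) is immediate.

For ii), fix $D$ and change the weights at one face $t$ of size $|\xi|$ at a time. The weights at larger faces never change. By (1), for every fixed configuration on $D-t$ the weights of $\xi$ and $\xi'$ at $t$ have the same coefficient. Each step therefore preserves the sum.

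For iii), the claims about heights and weights are clear. Let $(\eta,I)$ and $(\eta',I)$ be distinct and parallel in $H_\xi$. Then $\eta,\eta'$ are distinct and parallel in $H$. Hence there are a complex $D$, a face $s$ and a configuration $\rho$ on $D-s$ with $\Phi(D\mid\rho\cup\eta)\ne\Phi(D\mid\rho\cup\eta')$. Let $t\subset s$ occupy the positions $I$. Read in $\mathrm{lk}_D(t)$, this inequality distinguishes $(\eta,I)$ from $(\eta',I)$ at the face $s\setminus t$. By (1) for $H_\xi$, they are not twins. □

Thus every system is equivalent to a reduced one. We will show that the reduced system is unique.

### 4.4. Similar Configurations

A subcomplex $U$ is *full* in $D$ if it contains every face of $D$ whose vertices all lie in $U$. Suppose $U\subseteq D$ and $U$ is full in $D'$. Gluing along $U$, with the other vertices kept distinct, gives a complex $D\cup_UD'$, and

$$\Phi(D\cup_UD'\mid\sigma)=\Phi(D\mid\sigma)\,\Phi(D'\mid\sigma).\tag{2}$$

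So every configuration on $U$ defines a character of the monoid of complexes in which $U$ is full.

**Definition 8** (Similar and Interchangeable Configurations). Configurations $\sigma,\sigma'$ on $U$ are *similar*, written $\sigma\sim\sigma'$, if they define the same character. They are *interchangeable*, written $\sigma\equiv\sigma'$, if $w(\sigma)$ and $w(\sigma')$ have the same sign and $\Phi(D\mid\sigma)=\Phi(D\mid\sigma')$ for every $D\supseteq U$, whether or not $U$ is full in $D$.

**Example 3.** Take one kind in each of the sizes $1,2,3$. Let there be one vertex state and two edge states $0,1$, all of weight $1$. For each triple of edge states take one triangle state, of weight $1$ or $2$ according to the parity of the triple. This system is reduced and has no non-trivial automorphism. Yet the two configurations on a single edge are similar, since flipping all edges at one vertex preserves every weight. For twin-free weighted graphs, by contrast, similar vertex labellings differ by an automorphism [10, Theorem 3.1].

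We show that in a reduced system similar configurations are still interchangeable. In particular, their weights cannot cancel.

**Lemma 5.**

*i) The indicator function of a $\sim$-class on $U$ is a linear combination of functions $\Phi(U_j\mid\cdot)$ with $U$ full in $U_j$.*

*ii) Similar configurations have similar restrictions to every subcomplex.*

*iii) Let $A,B$ be subcomplexes of $E$ with $A$ full, and let $c$ be a $\sim$-class on $B$. Restrict the sum defining $\Phi(E\mid y)$, for $y$ on $A$, to the configurations whose restriction to $B$ lies in $c$. The result depends only on the $\sim$-class of $y$.*

*Proof.* By (2), the functions in i) span a unital algebra of functions on the finite set of classes. It separates the classes, so it contains their indicators. For ii), let $S\subseteq U$ be full in $D$. Then $U$ is full in $U\cup_SD$, and $\Phi(U\cup_SD\mid\sigma)=\Phi(D\mid\sigma|_S)$. For iii), apply i) to $c$. The restricted sum becomes a linear combination of the values $\Phi(E\cup_BB_j\mid y)$, and $A$ is full in each of these complexes. □

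We next allow comparisons in which some states outside $U$ are prescribed.

**Definition 9** (Test). Let $\Gamma$ be a subcomplex of $U$, and let $U$ be full in $D$. Let $D_\Gamma$ consist of the faces of $D$ whose intersection with the vertex set of $U$ is empty or lies in $\Gamma$. A *$\Gamma$-test* is such a $D$ together with a configuration $\rho$ on $D_\Gamma$. Its *value* at a configuration $\sigma$ on $U$ that agrees with $\rho$ on $\Gamma$ is $\Phi(D\mid\sigma\cup\rho)$.

We write $\sigma\approx\sigma'$ if all $\emptyset$-tests have equal values at $\sigma$ and $\sigma'$. We call $D_\emptyset$ the *outer part* of the test.

**Lemma 6.** *Let $H$ be reduced, and suppose that $\sim$ implies $\equiv$ in all reduced systems of smaller height. Then $\approx$ implies $\equiv$ in $H$.*

*Proof.* We prove the following by downward induction on $\Gamma$: if $\sigma,\sigma'$ agree on $\Gamma$ and have equal values in all $\Gamma$-tests, then $\sigma\equiv\sigma'$. The case $\Gamma=U$ is trivial, and the case $\Gamma=\emptyset$ is the lemma. For the step, choose a minimal face $t\in U\setminus\Gamma$ and put $\Gamma^+=\Gamma\cup\{t\}$.

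*The states at $t$ agree.* The states $\xi=\sigma(t)$ and $\sigma'(t)$ are parallel. For any complex $L$ over $K_\xi$ on new vertices, $U\cup(t*L)$ gives a $\Gamma$-test. By (1), its two values are the partition functions of the two links at $L$. Since $H$ has no twins, $\sigma'(t)=\xi$.

*Changing states above $t$.* The states of $\sigma$ on the faces strictly containing $t$ form an $H_\xi$-configuration $y$ on $A=\mathrm{lk}_U(t)$. For $y_1\sim y$, let $\sigma[y_1]$ result from replacing $y$ by $y_1$, and let $\Sigma$ be the set of these configurations.

By Lemma 4 iii) and the hypothesis, $y_1\equiv y$. It follows that $\sigma[y_1]\equiv\sigma$. Indeed, the signs agree, and for $D\supseteq U$ we can first fix the states on $D-t$ and then apply $y_1\equiv y$ in $\mathrm{lk}_D(t)$. Define $\Sigma'$ from $\sigma'$ in the same way.

Below, $\operatorname{avg}$ denotes the average with coefficients proportional to $w$. On $\Sigma$, on $\Sigma'$ and on every $\sim$-class in $H_\xi$, these coefficients are positive.

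*Averaging a test.* We claim that every $\Gamma^+$-test $(D,\rho^+)$ agreeing with $\sigma$ on $\Gamma^+$ has the same average value on $\Sigma$ and on $\Sigma'$.

Let $M$ consist of the faces of $\mathrm{lk}_D(t)$ that avoid the vertices of $U$. Then $\rho^+$ consists of a configuration $\rho$ on $D_\Gamma$, the state $\xi$, and an $H_\xi$-configuration $x$ on $M$. The kinds of $M$ are determined by $\rho$. For $H_\xi$-configurations $y_1$ on $A$ and $x_1$ on $M$, put

$$\varphi(y_1,x_1)=\Phi_H(D\mid\sigma[y_1]\cup\rho\cup x_1).$$

Sum first over the states of the remaining faces of $D-t$. This expresses $\varphi$ as a linear combination of functions $\Phi_{H_\xi}(E\mid y_1\cup x_1)$, where $E$ is $\mathrm{lk}_D(t)$ with various kinds. In each $E$ the subcomplexes $A$ and $M$ are full and vertex-disjoint.

By Lemma 5 iii), the average of $\varphi$ over $x_1\sim x$ is constant on the class of $y$, and its average over $y_1\sim y$ is constant on the class of $x$. Both therefore equal the double average, so

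$$\operatorname*{avg}_{y_1\sim y}\varphi(y_1,x)=\operatorname*{avg}_{x_1\sim x}\varphi(y,x_1).\tag{3}$$

The left side is the average value of the test on $\Sigma$. By Lemma 5 i), write the indicator of the class of $x$ as $\sum_j\lambda_j\Phi_{H_\xi}(M_j\mid\cdot)$, with $M$ full in $M_j$. The right side of (3) then equals

$$\Big(\sum_{x_1\sim x}w(x_1)\Big)^{-1}\sum_j\lambda_j\,\Phi_H\big(D\cup(t*M_j)\mid\sigma\cup\rho_j\big).$$

Here the vertices of $M_j$ outside $M$ are new, and $\rho_j$ extends $\rho$ as the kinds of $M_j$ prescribe. This is a linear combination of values of $\Gamma$-tests. Its tests and coefficients depend only on $(D,\rho^+)$, so it has the same value for $\sigma'$. This proves the claim.

*Conclusion.* These $\Gamma^+$-tests form a monoid under gluing along $U$, and each element of $\Sigma\cup\Sigma'$ defines a character of it. The claim equates two linear combinations of characters with positive coefficients. By Dedekind's lemma, $\sigma$ has the same character as some $\sigma''\in\Sigma'$. The induction hypothesis for $\Gamma^+$ gives $\sigma\equiv\sigma''$, and we know $\sigma''\equiv\sigma'$. □

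The next proof applies the pigeonhole and interpolation method of Cai and Govorov [10], with $\approx$-classes in place of vertex states.

**Lemma 7.** *In a reduced system, similar configurations are interchangeable.*

*Proof.* We use induction on the height, the case of height $0$ being trivial. By Lemma 6, every $\approx$-class $c$ has non-zero total weight $W(c)$, and $\Phi(D\mid c)$ is well defined for every extension $D$.

Suppose the vertices of $D$ are partitioned into those of two full subcomplexes. A configuration on either one gives an $\emptyset$-test for the other. Hence $\Phi(D\mid c\cup e)$ is also well defined for $\approx$-classes $c,e$ on the two parts.

Let $\sigma\sim\sigma'$ be configurations on $U_0$. For every complex $B$ fix finitely many $\emptyset$-tests $(D_i,\rho_i)$, $i\in I_B$, that separate its $\approx$-classes. Denote their outer parts by $V_i$. Let $\mathcal A$ consist of $U_0$ and one simplex of each kind, and put

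$$\mathcal B=\mathcal A\cup\{V_i:\ i\in I_A,\ A\in\mathcal A\}.$$

Let $q$ bound the number of configurations on each $B\in\mathcal B$ and on each $V_i$ with $i\in I_B$, $B\in\mathcal B$. Form the disjoint union $U$ of $U_0$ and $2q^2+1$ copies of each of these $V_i$. Let $\tau$ equal $\sigma$ on $U_0$ and $\rho_i$ on every copy of $V_i$.

*Claim.* If $\tau'\sim\tau$, and $S$ is $U_0$ or a simplex in $U$, then $\tau'|_S\equiv\tau|_S$.

The complex $S$ meets at most one copy. For each $i$ we can therefore select $2q$ copies of $V_i$ that avoid $S$ and on which $\tau'$ is one and the same configuration $\rho_i'$. For a $\approx$-class $c$ on $B\in\mathcal B$ put

$$b(c)=\big(\Phi(D_i\mid c\cup\rho_i)\big)_{i\in I_B},\qquad b'(c)=\big(\Phi(D_i\mid c\cup\rho'_i)\big)_{i\in I_B}.$$

The map $b$ is injective.

Let $U$ be full in $E$. Let $B_1,\dots,B_r\subseteq E$ be copies of members of $\mathcal B$ that are vertex-disjoint from each other and from $U$. Assume that no face of $E$ meets both some $B_j$ and a selected copy. For $i\in I_{B_j}$ and $m_{ij}<2q$, glue a copy of $D_i$ between $B_j$ and each of $m_{ij}$ selected copies of $V_i$. The result is a complex in which $U$ is full. Hence $\tau\sim\tau'$ gives

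$$\sum_{\omega\supseteq\tau}\tilde w(\omega)\prod_j\psi_j\big(b(\omega|_{B_j})\big)=\sum_{\omega\supseteq\tau'}\tilde w(\omega)\prod_j\psi_j\big(b'(\omega|_{B_j})\big)\tag{4}$$

for all monomials $\psi_j$ of degree less than $2q$ in each variable. Here $\omega$ ranges over configurations on $E$, and $\tilde w(\omega)$ is the product of its weights on $E\setminus U$. Each coordinate takes at most $2q$ values under $b$ and $b'$ together. By interpolation, (4) holds for arbitrary functions $\psi_j$. We apply it four times, with indicator functions.

1. Take $E=U\sqcup B$. Since $b$ is injective and $W(c)\ne0$, every value of $b$ is a value of $b'$. The two maps have the same finite domain. Thus there is a permutation $\pi$ of the $\approx$-classes on $B$ with $b'(\pi c)=b(c)$ and $W(\pi c)=W(c)$.
2. Take $E=U\sqcup D$ for any $D\supseteq B$. We obtain $\Phi(D\mid c)=\Phi(D\mid\pi c)$. Since also $W(\pi c)=W(c)$, the members of $c$ and $\pi c$ are interchangeable.
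3. Identify $S$ with a member $A$ of $\mathcal A$, and let $i\in I_A$. Take $E=U\sqcup D_i$, with $B_1=A$ and $B_2=V_i$ inside $D_i$. We obtain $\Phi(D_i\mid c\cup e)=\Phi(D_i\mid\pi c\cup\pi e)$ for all classes $c,e$.
4. Take $E=U\cup_SD_i$, with $B_1$ the new copy of $V_i$. We obtain $\Phi(D_i\mid\tau|_S\cup e)=\Phi(D_i\mid\tau'|_S\cup\pi e)$ for all classes $e$.

Let $c$ be the class of $\tau|_S$, and choose $e$ with $\rho_i\in\pi e$. By steps 3 and 4, the test $(D_i,\rho_i)$ has the same value at $\pi c$ and at $\tau'|_S$. This holds for every $i\in I_A$, so $\tau'|_S\in\pi c$. Step 2 now proves the claim.

Apply the claim to simplices of increasing size. It shows that $w(\tau'(s))$ and $w(\tau(s))$ have the same sign for every face $s$ of $U$ and every $\tau'\sim\tau$. Hence the $\sim$-class of $\tau$ has non-zero total weight.

For a configuration $\sigma_1$ on $U_0$, put

$$h(\sigma_1)=\sum_{\tau'\sim\tau,\ \tau'\supseteq\sigma_1}\ \prod_{s\in U\setminus U_0}w(\tau'(s)).$$

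By Lemma 5 ii) and iii), $h$ vanishes outside the $\sim$-class of $\sigma$ and is constant on it. The sum $\sum_{\sigma_1}w(\sigma_1)h(\sigma_1)$ is the total weight of the class of $\tau$, so this constant is non-zero. Therefore $\sigma'$ extends to some $\tau'\sim\tau$. The claim for $S=U_0$ gives $\sigma'\equiv\sigma$. □

### 4.5. A Normal Form for Spin Systems

We need the Ramsey theorem of Nešetřil and Rödl [13] and of Abramson and Harrington [14]:

> Let $A,B$ be finite linearly ordered structures over a finite relational vocabulary, and let $r\ge1$. There is a finite linearly ordered structure $C$ such that every $r$-colouring of the induced copies of $A$ in $C$ is constant on those lying inside some induced copy of $B$.

By iteration, this holds for finitely many structures $A$ simultaneously, with one colour for each. We use it to extract a map on states, following the method of canonical functions [15].

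**Theorem 2.** *Equivalent reduced spin systems $H,H'$ over $K$ are isomorphic: there is a bijection $H\to H'$ preserving kinds, restrictions and weights.*

*Proof.* *Partners.* Call an $H'$-configuration a *partner* of an $H$-configuration on the same complex $U$ if the two define the same character in (2). As in Lemma 5 ii), partners restrict to partners.

Fix $D\supseteq U$. For every $D'$ in which $U$ is full, equivalence on $D\cup_UD'$ gives

$$\sum_\sigma w(\sigma)\Phi_H(D\mid\sigma)\Phi_H(D'\mid\sigma)=\sum_{\sigma'}w(\sigma')\Phi_{H'}(D\mid\sigma')\Phi_{H'}(D'\mid\sigma').$$

By Dedekind's lemma, each character of $D'$ has the same coefficient on both sides. For $D=U$, these coefficients are the total weights of the $\sim$-classes, which are non-zero by Lemma 7. So every configuration has a partner, and corresponding classes have equal total weights. For general $D$, the function $\Phi(D\mid\cdot)$ is constant on each class, again by Lemma 7. Hence partners satisfy

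$$\Phi_H(D\mid\sigma)=\Phi_{H'}(D\mid\sigma')\quad\text{for all }D\supseteq U.\tag{5}$$

*A uniform choice of partners.* A *ranking* of a complex is an additional linear order $\prec$ on all its vertices. A *ranked state* is a state with an additional linear order on its positions. We claim that there is a function $f$ from ranked states of $H$ to states of $H'$ such that, for every configuration $\sigma$ on a ranked complex,

$$f\sigma:\ s\mapsto f(\sigma(s),\prec|_s)$$

is a partner of $\sigma$.

First fix one ranked complex with a configuration $\sigma$. Encode it as a structure $B$, ordered by $\prec$, with one relation for each state. This relation contains the faces in that state, each listed in its own order. Choose a Ramsey structure $C$ for $B$, for $|H'|+1$ colours, and for the encodings of the simplices of all ranked states.

The subsets of $C$ that induce such an encoding form a ranked complex with an $H$-configuration. Take a partner of this configuration and colour each face by its state in the partner. Inside a suitable copy of $B$, the colour of a face depends only on its ranked $H$-state. Restricting the partner to that copy gives an $f$ that works for $\sigma$.

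There are only finitely many candidates for $f$. If each failed on some configuration, all would fail on the disjoint union of these configurations. This proves the claim.

Keep the ranking and regard $f$ as a map between ranked states. Applying the claim to simplices shows that it preserves kinds and restrictions. By symmetry there is such a map $f'$ in the other direction.

*Bijectivity.* Let $\xi\ne\eta$ be parallel states with the same ranking. Since they are not twins, there are $D$, $t$ and $\rho$ with $\Phi(D\mid\rho\cup\xi)\ne\Phi(D\mid\rho\cup\eta)$. Extend the ranking from $t$ to $D$. If $f\xi=f\eta$, then $\rho\cup\xi$ and $\rho\cup\eta$ have a common partner, contradicting (5). So $f$ maps distinct parallel states with a common ranking to distinct parallel states, and so does $f'$.

Some positive power $e$ of $f'f$ is idempotent. We show by induction on size that $e$ is the identity. If $e$ fixes all smaller ranked states, then $\xi$ and $e\xi$ are parallel. They have the same image under $e$, so they are equal. Thus $f'f$ is bijective. The same holds for $ff'$, so $f$ is bijective.

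*Weights.* Give every state the natural ranking of its positions. Then $f$ restricts to a bijection $H\to H'$ preserving kinds and restrictions. It maps the parallel class of a state $\xi$ onto that of $f\xi$.

For a complex $L$ over $K_\xi$, take $D=t*L$ and $\rho$ as in (1), with a ranking that extends the order of $t$. Let $\eta$ range over the parallel class of $\xi$. Two applications of (5) give

$$\sum_\eta w(\eta)\Phi_{H_\eta}(L)=\Phi_H(D\mid\rho)=\Phi_{H'}(D\mid f\rho)=\sum_\eta w(f\eta)\Phi_{H'}(D\mid f\rho\cup f\eta)=\sum_\eta w(f\eta)\Phi_{H_\eta}(L).$$

The characters $\Phi_{H_\eta}$ are distinct because $H$ has no twins. Hence $w(f\xi)=w(\xi)$. □

### 4.6. The Decision Procedure

Babai [16] showed that isomorphism of graphs on $m$ vertices is decidable in time $2^{\mathrm{poly}(\log m)}$. Together with Theorem 2, this gives the following bound.

**Lemma 8.** *Equivalence of two spin systems with at most $N$ states, height at most $d$ and rational weights of at most $b$ bits is decidable in time $2^{\mathrm{poly}(d+\log N)}\,\mathrm{poly}(b)$.*

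*Proof.* Reduce both systems by Lemma 4 i) and ii), and test the results for isomorphism. This is correct by Theorem 2. To recognize twins, call the procedure recursively on their links. Kinds that carry no state never have to be listed.

Each merger removes a state, so reducing a system with $N$ states takes at most $N^3$ recursive calls. A link has smaller height and at most $2^dN$ states. The recursion therefore has depth at most $d$, all systems have at most $2^{d^2}N$ states, and there are $2^{\mathrm{poly}(d+\log N)}$ calls. All weights are sums of input weights and can be kept over one common denominator.

For the isomorphism test, regard the states as vertices coloured by kind and weight, and the restrictions as labelled arcs. The standard polynomial encoding into graphs and Babai's algorithm give the stated bound. □

We can now prove the main result.

**Theorem 3.** *Consider acyclic programs with rational probabilities, over finite domains.*

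*i) For guarded queries, Problem 1 is decidable and 2EXPTIME-complete.*

*ii) For admissible queries, stability is decidable and 2EXPTIME-complete. Moreover,*

$$\text{d-separation in every ground graph}\ \Longrightarrow\ \text{stability}\ \Longrightarrow\ \text{independence},$$

*and the first implication cannot be reversed.*

*For every fixed $k\ge2$, both problems are EXPTIME-complete on queries of width at most $k$.*

*Proof.* The implications are Lemma 1, and Example 1 shows that the first is strict. By Lemma 1, the problem in i) is a special case of that in ii).

To decide stability, apply Lemmas 2 and 3. In each resulting expression, group the systems into equivalence classes by Lemma 8, and check that the coefficients in each class sum to zero. For a query of length $n$, the heights are polynomial in $n$. The number of systems and their sizes are $2^{2^{\mathrm{poly}(n)}}$ in general and $2^{\mathrm{poly}(n)}$ for bounded width. The running time in Lemma 8 stays within bounds of the same form.

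For the lower bounds we use the results of Grädel [8]. Every satisfiable guarded sentence has a finite model. Satisfiability of guarded sentences is 2EXPTIME-complete, and it is EXPTIME-complete for each fixed arity bound $k\ge2$.

Given a guarded sentence $\varphi$, take it as the only constraint. Add the clauses $a:\frac12\leftarrow$ and $b:\frac12\leftarrow a$, and ask whether $a$ and $b$ are independent without observations. In every domain,

$$\mathbb P(a\wedge b)=\tfrac14\ne\tfrac18=\mathbb P(a)\,\mathbb P(b).$$

So this guarded query is independent exactly if $\varphi$ is unsatisfiable. Both complexity classes are closed under complement. □

**Corollary 1.** *Let an admissible query for an acyclic program be given, with unknown clause probabilities $\alpha_1,\dots,\alpha_r$. One can compute a Boolean combination of polynomial equations over $\mathbb Q$ that holds at $\alpha\in[0,1]^r$ exactly if the query is stable for these probabilities. For a guarded query, it describes exactly the parameters for which independence holds on all finite domains.*

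*Proof.* The equivalences used in Theorem 3 hold for real weights. The procedure handles weights only through ring operations and equality tests, and its number of steps is bounded regardless of the outcomes of these tests. Run it with polynomials as weights, following both outcomes of each test. For every accepting branch, form the conjunction of its equations and inequations. The disjunction of these conjunctions is the required formula. □

### 4.7. Unguarded Constraints

Finally, we show that Theorem 3 cannot be extended to arbitrary universal constraints. It is undecidable whether a context-free grammar in Chomsky normal form generates all non-empty words over $\{0,1\}$ [19]. We encode grammars by Horn rules along a path, as Shmueli [20] does for Datalog.

**Theorem 4.** *Consider queries for acyclic programs with guarded clauses, $\mathbf Z=\emptyset$, and equality-free universal Horn constraints in three variables. No decidable property of these queries both follows from d-separation in all ground graphs and implies independence. In particular, each of these two properties is undecidable.*

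*Proof.* Given a grammar with start symbol $S$, take constants $c,e$ and binary domain predicates $E_0$, $E_1$ and $<$. Add a binary domain predicate $N$ for each nonterminal $N$. The constraints are the universal closures of

$$E_a(x,y)\to x<y,\qquad x<y\wedge y<z\to x<z,\qquad\neg\,x<x,\qquad\neg\,x<c,\qquad\neg S(c,e),$$

together with $E_a(x,y)\to N(x,y)$ for each production $N\to a$, and $N_1(x,y)\wedge N_2(y,z)\to N(x,z)$ for each production $N\to N_1N_2$. The clauses are

$$r(x):\tfrac12\leftarrow\qquad\text{and}\qquad\big(r(y):\tfrac12\leftarrow r(x)\big)\Leftarrow E_a(x,y)\quad(a=0,1).$$

The constraints on $<$ make the program acyclic. Let $\mathbf X$ denote $r(c)$, and let $\mathbf Y$ denote $r(e)$.

Suppose the grammar generates all non-empty words. A directed path from $r(c)$ to $r(e)$ would force $S(c,e)$, so no ground graph contains one. Since $r(c)$ has no parents, every collider-free path starting at $r(c)$ is directed. Hence d-separation holds in all ground graphs.

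Suppose instead that a non-empty word $u$ is not generated. Take a path from $c$ to $e$ spelling $u$, ordered by $<$. Let $N(x,y)$ hold exactly if $x<y$ and $N$ derives the subword between $x$ and $y$. This is a domain. Along the path, an atom is true with probability $3/4$ if its predecessor is true and $1/2$ otherwise. Thus

$$\mathbb P(r(e)\mid r(c))-\mathbb P(r(e)\mid\neg r(c))=4^{-|u|}\ne0,$$

and the query is not independent. Any property as in the statement would therefore decide the grammar problem. □

**Remark 2.** These programs lie in the language of [1], so Theorems 2 and 3 of that paper cannot both hold as stated. The step that fails is its Lemma 5, which shortens a valid d-connecting path until no two of its atoms differ only by a renaming of variables. Take the grammar generating exactly the words of lengths one and two. There is a valid path with three edges from $r(c)$ to $r(e)$. A shortened path has at most one inner node, and the conditions of every collider-free such path contradict the constraints.

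## 5. Conclusion

We translated conditional independence across all finite domains into identities between partition functions on simplicial complexes, and we proved that every such partition function comes from a unique reduced spin system. For acyclic programs with rational probabilities, this settles Problem 1 on guarded queries, with matching complexity bounds. On admissible queries it gives a decidable sound criterion that strictly extends d-separation. Arbitrary universal constraints rule out any such criterion.

We do not claim that stability captures every independence of a program with unguarded clauses, and deciding Problem 1 for further classes of such programs remains open. Another question concerns recursive guarded programs that are evaluated only on those databases where their ground graph is acyclic. This restriction cannot in general be expressed by guarded constraints, so it requires a further argument.
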